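# On the Exact Conditions for Source-Independent Robustness of Optimal Generators Trained with Noise Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Image-to-image (I2I) models are often trained with injected Gaussian noise, in the expectation that they will then tolerate other noise of the same variance. We determine when such protection holds for every source distribution and every dimension. We study the exact optimizer of the training objective, the posterior sampler, and measure its squared reconstruction error, which controls the error of Lipschitz translation tasks. For i.i.d. additive test noise, Gaussian injection of variance $t$ protects all sources if and only if the test noise is exactly $\mathcal N(0,t)$ or its sub-Gaussian variance proxy, taken over a range set by the pixel values, is strictly below $t$. In these cases the error is at most a constant times the source's Gaussian minimum mean square error (MMSE) at a larger, source-independent noise level. In every other case the generator can be arbitrarily worse than one that ignores its input. Matching the variance therefore never suffices for non-Gaussian noise. The result follows from a single-pixel criterion for general training and test channels. We also prove that, among positive $C^1$ densities, only centered Gaussians protect against all noise of small variance proxy. Finally, for pixels in $[0,1]$, Cauchy injection of scale $\gamma$ protects against all symmetric i.i.d. noise of variance at most $s$ exactly when $s<\gamma^2/3$.

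## 1 Introduction

An I2I model trained on clean images can fail on noisy ones. A cheap remedy is to add Gaussian noise to the source images during training. Shi et al. (2024) showed experimentally that this also helps against uniform, colored, Laplacian and impulse noise. They proposed that, for an arbitrary source, robustness to Gaussian noise carries over to other noise with the same covariance.

Their analysis concerns the KL-divergence between training inputs and test inputs. For general sources it is a first-order expansion as the test noise vanishes, and their rule for the training variance is derived for Gaussian sources. At a fixed noise level this divergence typically grows with the number of pixels, so it does not control the output error. Three questions remain:

- Given a training noise, against which test noises is the trained generator protected, whatever the source?
- For Gaussian injection, is the variance of the test noise the quantity that decides this?
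- Which noise should be injected, and how much of it?

We answer these questions for the optimal generator under squared error. Firstly, for noise that acts independently on pixels, we reduce the problem to the sign of one number computed from a single pixel (Theorem 1). The criterion is complete for finite alphabets with a positive, invertible training channel.

Secondly, we classify all i.i.d. additive test noises for Gaussian injection (Theorem 2). The threshold is the sub-Gaussian variance proxy, with constant exactly one, and the only noise tolerated at the threshold is the training noise itself. The positive half extends to dependent and signal-dependent sub-Gaussian noise, and to generators built on an incorrect prior (Theorem 3).

Thirdly, we show that among positive $C^1$ densities the Gaussian is the only one that protects against all small sub-Gaussian noise. For bounded pixels and symmetric noise, a guarantee in terms of variance alone does exist, and Cauchy injection provides it (Theorem 4).

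## 2 Related Work

Noise injection is used to stabilize GAN training (Arjovsky & Bottou, 2017) and to certify classifiers (Cohen et al., 2019). The closest study is Shi et al. (2024), whose questions we take up. Our results do not contradict their expansion for a fixed source. They show that its interpretation in terms of matched covariance fails uniformly over sources.

Second moments do suffice in more structured problems. Lapidoth (1996) proved this for nearest-neighbor decoding of Gaussian codebooks. Zou & Reeves (2026) compare the posterior errors of general, possibly misspecified models with those of moment-matched Gaussian models, up to additive remainders involving third moments. Verdú (2010) treats a mismatched prior with the correct Gaussian noise. Van Handel (2025) proved that sub-Gaussian vectors are dominated by Gaussian ones in convex order, up to a constant, and Khribch & Chérief-Abdellatif (2026) obtained the constant $2\sqrt2$. The error of a posterior sampler is not convex in the noise, so these comparison theorems do not apply to it directly.

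Our tools come from the theory of misspecified Bayesian inference. The requirement that expected likelihood ratios be at most one is the *central condition* (van Erven et al., 2015; Grünwald & Mehta, 2020). Risk bounds for tempered posteriors in terms of prior mass are classical (Zhang, 2006; Dalalyan & Tsybakov, 2008), and the first half of the proof of our Lemma 1 is the localization argument of Catoni (2007). Related Jensen bounds appear in Kolchinsky & Tracey (2017). Misspecified posteriors can be inconsistent (Grünwald & Langford, 2007; Grünwald & van Ommen, 2017). Part 2 of Theorem 1 uses a known mechanism for this: a mixture can fit the data better than any of its components (see also Li, 1999).

To our knowledge, the following are new: the multiplicative comparison with the Bayes risk of the same source, the failure at the threshold, and the classifications that result. The last step in the uniqueness proof of Theorem 4 is the linear-score argument of Gauss (1809).

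## 3 Theoretical Analysis

An image consists of $d$ pixels with values in a Borel set $\mathcal A\subset\mathbb R^n$ having at least two points. A "pixel" may be a gray level, a color or a patch. A *source* is a law $P$ on $\mathcal A^d$ with finite second moment.

During training, each pixel $a$ passes independently through a channel with density $w(z|a)$. We assume that $w>0$ and that $\sup_a w(z|a)<\infty$ for each $z$. The corresponding posterior is

$$\pi(dx'|z)\propto\prod_{i=1}^d w(z_i|x'_i)\,P(dx').\tag{1}$$

Let $Y$ be the target image. The $f$-divergence between real and generated pairs (noisy input, target) vanishes exactly when the generator samples from the conditional law of $Y$ given its input. This *optimal generator* draws $X'$ from (1) and then draws $\hat Y\sim P_{Y|X=X'}$. We use (1) for every $z$.

During inference, the pixels of $X\sim P$ pass independently through a test channel $V(dz|a)$, giving $Z$. With $X'\sim\pi(\cdot|Z)$, the risk is

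$$\mathcal R(P)=\mathbb E\|X'-X\|^2 .$$

Suppose that $x\mapsto P_{Y|X=x}$ is $L$-Lipschitz for the Wasserstein distance $W_2$. Convexity of $W_2^2$ then gives $\mathbb E\,W_2^2(P_{\hat Y|X},P_{Y|X})\le L^2\mathcal R(P)$. For a deterministic bi-Lipschitz translation, $\mathbb E\|\hat Y-Y\|^2$ and $\mathcal R(P)$ agree up to the squared Lipschitz constants.

We compare the risk with $\mathrm{Var}(P)=\mathbb E\|X-\mathbb EX\|^2$ and with

$$\mathrm{mmse}_P(T)=\mathbb E\big\|X-\mathbb E[X\mid X+\sqrt T N]\big\|^2\le \mathrm{Var}(P),$$

where $N$ is standard Gaussian.

**Definition.** The training channel $w$ *protects against* $V$ if there is $C<\infty$ such that $\mathcal R(P)\le C\,\mathrm{Var}(P)$ for every $d$ and every source $P$.

This is a minimal demand, because $\mathrm{Var}(P)$ is the error of outputting the mean image without looking at the input. Further notation and all proofs are in the Appendix.

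### 3.1 A Single-Pixel Criterion for Protection

For $a\ne a'$ in $\mathcal A$, define

$$M(a,a')=\int\frac{w(z|a')}{w(z|a)}V(dz|a),\qquad H(a,a')=\frac{-\log M(a,a')}{\|a-a'\|^2},\qquad \kappa=\inf_{a\neq a'}H(a,a').$$

We allow $M=\infty$ and $\kappa=-\infty$. When $\kappa\ge0$, also define

$$K=\sup_{a\ne a'}\frac1{\|a-a'\|^2}\int\log\frac{w(z|a)}{w(z|a')}V(dz|a)\in[\kappa,\infty].$$

**Theorem 1.** *For training and test channels as above:*

1. *If $\kappa>0$ and $K<\infty$, then for every $d$, every source $P$ and every $T>1/(2\kappa)$,*
$$\mathcal R(P)\le\frac{2K}{\kappa-1/(2T)}\,\mathrm{mmse}_P(T).\tag{2}$$
2. *If $\kappa<0$, there are $c>0$ and finitely supported sources $P_d$ on $\mathcal A^d$ such that, for all large $d$,*
$$\mathrm{Var}(P_d)\le e^{-cd}\quad\text{and}\quad\mathcal R(P_d)\ge cd.\tag{3}$$
*The same holds if the posterior sample is replaced by the posterior mean.*
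3. *If $\kappa\ge0$ and $H$ is not identically zero, then*
$$\sup_{d,P}\frac{\mathcal R(P)}{\mathrm{Var}(P)}\ge1+\frac{\sup H}{\kappa}.\tag{4}$$
*In particular, the supremum is infinite when $\kappa=0$.*

*If the alphabets are finite and $w$ is an invertible square matrix, then $w$ protects against $V$ if and only if $V=w$ or $M(a,a')<1$ for all $a\ne a'$.*

**Part 1** has no additive term and no dependence on $d$. If a source can be recovered almost perfectly from Gaussian noise of variance $T$, the mismatched generator also recovers it almost perfectly. **Part 2** gives a constant error per pixel on a nearly deterministic source. **Part 3** shows that the central condition $M\le1$ alone is not enough.

Part 1 rests on a comparison between two arbitrary posteriors. Let $\nu$ be a probability measure, $\rho$ a measurable function with values in $[0,\infty)$, and $\ell$ a jointly measurable real random function on the same space. For $0\le\alpha\le\beta$ with $\beta>0$, say that $\ell$ has *type* $(\alpha,\beta)$ if

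$$\mathbb E e^{\ell(u)}\le e^{-\alpha\rho(u)}\quad\text{and}\quad\mathbb E\,\ell(u)\ge-\beta\rho(u)\qquad\text{for all }u.$$

Write $r(\ell)=\mathbb E\big[\int\rho\, e^{\ell}d\nu\big/\int e^{\ell}d\nu\big]$ for the expected posterior loss.

**Lemma 1.** *If $\ell$ has type $(\alpha,\beta)$, $\ell'$ has type $(\alpha',\beta')$, and $\beta'<\alpha$, then*
$$r(\ell)\le\frac{\beta-\alpha'}{\alpha-\beta'}\;r(\ell').$$

### 3.2 Gaussian Injection with Mismatched Test Noise

Let training add $\mathcal N(0,tI_n)$ to each pixel, and let the test channel add an independent copy of a random vector $\xi$. Define

$$v_t(\xi)=\sup\left\{\frac{2\log\mathbb E e^{\langle\lambda,\xi\rangle}}{\|\lambda\|^2}\;:\;0\ne\lambda\in\frac{\mathcal A-\mathcal A}{t}\right\}.$$

For $\mathcal A=\mathbb R^n$ this is the optimal sub-Gaussian variance proxy of $\xi$. For $\mathcal A=[0,1]$ only $|\lambda|\le1/t$ is involved.

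**Theorem 2.** *Let $\mathcal A$ be convex with nonempty interior, and let $\xi$ have any law. Gaussian injection of variance $t$ protects against $\xi$ if and only if*
$$v_t(\xi)<t\qquad\text{or}\qquad\xi\sim\mathcal N(0,tI_n).\tag{5}$$
*In the first case, for every source and every $T$ that makes the denominator positive,*
$$\mathcal R(P)\le\frac{2\,\mathrm{mmse}_P(T)}{1-v_t(\xi)/t-t/T}.\tag{6}$$
*In the second case, $\mathcal R(P)=2\,\mathrm{mmse}_P(t)$. If $v_t(\xi)>t$, the exponential failure (3) occurs. Protection fails for every non-Gaussian $\xi$ with covariance $tI_n$.*

The minimal demand in the definition of protection is thus equivalent to the much stronger guarantee of a bound by the MMSE.

The growth of the constant near the threshold is unavoidable. For $\mathcal A=\mathbb R$ and centered uniform noise of variance $s<t$, we have $v_t=s$ and $\sup H=1/(2t)$. By (4), and by (6) with $T\to\infty$, the best constant $C$ lies between $1+(1-s/t)^{-1}$ and $2(1-s/t)^{-1}$.

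The positive half needs neither independent pixels nor the correct prior. Let $Q$ be any probability measure on $\mathbb R^d$, for example a learned prior or the empirical law of a training set. Let $\pi^Q_t(dx'|z)\propto e^{-\|z-x'\|^2/2t}Q(dx')$. For a fixed image $x$ and a noise vector $E$, put

$$R_t(x;E)=\mathbb E\int\|x'-x\|^2\,\pi_t^Q(dx'|x+E),\qquad G_T(x)=R_T(x;\sqrt T N).$$

**Theorem 3.** *The following hold for every $d$, $Q$ and $x\in\mathbb R^d$.*

1. *If $E$ has variance proxy $v$ and $\Delta=1-v/t-t/T>0$, then $R_t(x;E)\le G_T(x)/\Delta$. For any further square-integrable perturbation $B$, which may depend on $E$,*
$$R_t(x;E+B)\le\frac{3\,G_T(x)}{\Delta}+\frac{8\,\mathbb E\|B\|^2}{\Delta^2}.\tag{7}$$
2. *If $E$ is dominated by $\sqrt sN$ in convex order and $s<t<T$, then*
$$R_t(x;E)\le\frac{G_T(x)}{1-\max\{s/t,\;t/T\}}.\tag{8}$$

The bounds hold image by image, so the law of the noise may depend on $x$. When $Q=P$, the average of $G_T(X)$ is $2\,\mathrm{mmse}_P(T)$. The term $B$ accommodates blur, compression and adversarial changes.

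**Part 2** applies to $\mathcal N(0,\Sigma)$ with $\Sigma\preceq sI$. It also applies to every vector with variance proxy $s/8$. This follows from Theorem 1 of Khribch & Chérief-Abdellatif (2026), which states that a vector with variance proxy $1$ is dominated by $2\sqrt2N$ in convex order. For these noises the reference level $T$ can be arbitrarily close to the training level.

### 3.3 Selection of the Training Noise

We consider first the shape of the injected noise and then its intensity.

**Theorem 4.** *Let $\mathcal A=[0,1]$. Let training add i.i.d. noise with a positive $C^1$ density $q$, and let the test noise be additive and i.i.d.*

1. *There is $\varepsilon>0$ such that $q$ protects against every noise with variance proxy $\varepsilon$ if and only if $q$ is a centered Gaussian density.*
2. *For no $q$ and no $\varepsilon>0$ does $q$ protect against every centered noise of variance at most $\varepsilon$.*
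3. *The Cauchy density $q(z)=\gamma/(\pi(\gamma^2+z^2))$ protects against every symmetric noise of variance at most $s$ if and only if $s<\gamma^2/3$. In that case (2) holds, with*
$$\kappa\ge\frac{9\,(1-3s/\gamma^2)}{16\,(1+\gamma^2)},\qquad K\le\frac1{\gamma^2}.$$

Part 1 singles out Gaussian injection, and Part 3 gives a guarantee that depends on variance alone. The price in Part 3 is that the reference level $T$ supplied by these bounds is at least of order $1+\gamma^2$, even when the noise is small.

**Corollary 1.** *Suppose that, conditionally on $X$, the test noise vector has variance proxy $v>0$. For Gaussian injection with $t\ge2v$ and every source $P$,*
$$\tfrac14\,\mathrm{mmse}_P(t/8)\le\mathcal R(P)\le8\,\mathrm{mmse}_P(4t).\tag{9}$$
*In particular, $t=2v$ gives risk at most $8\,\mathrm{mmse}_P(8v)$ over the whole noise class, while every estimator has worst-case risk at least $\mathrm{mmse}_P(v)$. If $t<v$, the failure (3) occurs within the class.*

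The two ways of misjudging the level have very different costs. Too much training noise moves the risk along the MMSE curve of the source, whereas too little removes every source-independent guarantee. The rule $t=\lambda_{\max}/2$ of Shi et al. (2024) minimizes an average KL-divergence for Gaussian sources. For general sources it leaves every Gaussian test variance in $(\lambda_{\max}/2,\lambda_{\max}]$ unprotected.

## 4 Examples

### 4.1 Exact Thresholds

Table 1 evaluates the criterion for the five noise families used by Shi et al. (2024), without clipping. Its entries are derived in Appendix B.7. We report no new experiments.

**Table 1:** Protection by Gaussian injection of variance $t$, for gray levels in $[0,1]$. The first four noises are centered.

| Test noise | Protected if and only if | At $t=0.04$ |
|---|---|---|
| Gaussian, variance $s$ | $s\le t$ | $s\le0.04$ |
| Uniform, variance $s$ | $s<t$ | $s<0.04$ |
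| Laplacian, variance $s$ | $s<2t^2(1-e^{-1/(2t)})$ | $s$ below about $0.0032$ |
| Colored Gaussian, covariance $\Sigma$ on independent patches | $\lambda_{\max}(\Sigma)<t$ or $\Sigma=tI$ | $\lambda_{\max}(\Sigma)<0.04$ or $\Sigma=0.04I$ |
| Salt and pepper, positive density | never | never |

Salt and pepper noise fails because it is biased, although (7) still bounds its effect. A pipeline that clips and quantizes to 256 levels falls directly under Theorem 1. The sign of $\kappa$ is then determined by $256\times255$ finite sums.

### 4.2 Limitations

The negative results concern worst-case sources, and a particular dataset may behave better. For instance, Shi et al. (2024) report good results under clipped Laplacian noise. The positive results concern exact posteriors, possibly for an incorrect prior. They do not cover every network with small training loss.

Some continuity of the translation task is also necessary. Let $X\sim\frac12\delta_0+\frac12\mathcal N(0,tI_d)$, and let $Y$ be the component label. Under the training noise, the label error tends to zero as $d\to\infty$. On a clean image from the second component, however, the log-odds of the correct label equal
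$$\frac{\|X\|^2}{4t}-\frac d2\log2=d\left(\frac14-\frac{\log2}2+o(1)\right)\to-\infty .$$
The optimal generator therefore mislabels asymptotically half of all clean images.

## 5 Conclusion

We determined when noise injection protects the optimal generator, under squared error, uniformly over sources and dimensions. For Gaussian injection and i.i.d. additive test noise, the training variance must strictly exceed the variance proxy $v_t$, unless the two noises coincide. Above this threshold the error is controlled by the source's own Gaussian MMSE. In all remaining cases the generator can be arbitrarily worse than a constant output. The same criterion characterizes the Gaussian among smooth positive training densities, and gives the exact variance range of Cauchy injection for symmetric noise. It remains open which network classes inherit these guarantees from approximate training.

## A Notations and Definitions

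**Notations.** Norms are Euclidean and logarithms are natural. The point mass at $a$ is $\delta_a$. The vector $N$ is standard Gaussian and independent of all other variables. The supremum in (4) is over sources of positive variance.

**Variance proxy.** A random vector $E$ has variance proxy $v$ if $\mathbb Ee^{\langle\lambda,E\rangle}\le e^{v\|\lambda\|^2/2}$ for all $\lambda$. If this inequality holds for all $\lambda$ near $0$, a Taylor expansion gives $\mathbb EE=0$ and $\mathrm{Cov}(E)\preceq vI$.

**Convex order.** An integrable vector $E$ is dominated by $E'$ in convex order if $\mathbb E\phi(E)\le\mathbb E\phi(E')$ for all real convex functions $\phi$.

**Matched risk.** If the training and test channels coincide, $X$ and $X'$ are conditionally i.i.d. given $Z$. Hence
$$\mathbb E\|X'-X\|^2=2\,\mathbb E\|X-\mathbb E[X|Z]\|^2\le2\,\mathrm{Var}(P).\tag{10}$$

## B Theoretical Proofs

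### B.1 Proof of Lemma 1

We compare both risks with the same increment of the deterministic function
$$\psi(c)=\log\int e^{-c\rho}\,d\nu,\qquad c\ge0 .$$

*Proof.* Let $\ell$ have type $(\alpha,\beta)$. For $\theta\le\alpha$ with $\theta<\beta$, put $S(\theta)=\int e^{\ell+\theta\rho}d\nu$ and $F_\ell(\theta)=\mathbb E\log S(\theta)$. We claim that $\log S(\theta)$ is integrable and that
$$\psi(\beta-\theta)\le F_\ell(\theta)\le\psi(\alpha-\theta).\tag{11}$$

Tonelli's theorem gives $\mathbb ES(\theta)\le e^{\psi(\alpha-\theta)}$. So the positive part of $\log S(\theta)$ is integrable, and Jensen's inequality gives the upper bound.

For the lower bound, let $c=\beta-\theta>0$ and $d\nu_c=e^{-c\rho-\psi(c)}d\nu$. By Jensen's inequality,
$$\log S(\theta)=\psi(c)+\log\int e^{\ell+\beta\rho}d\nu_c\ge\psi(c)+\int(\ell+\beta\rho)\,d\nu_c .$$
Since $\mathbb E\ell^+\le\mathbb Ee^\ell\le1$, we have $\mathbb E|\ell|\le2+\beta\rho$, which is $\nu_c$-integrable. By Fubini's theorem the last integral is an integrable random variable with nonnegative mean. This proves (11).

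Next apply Jensen's inequality under the posterior $e^\ell d\nu/S(0)$. For either sign of $\theta$,
$$\theta\,r(\ell)\le F_\ell(\theta)-F_\ell(0).\tag{12}$$
Taking $\theta=\alpha-\beta'>0$ and using (11) gives
$$(\alpha-\beta')\,r(\ell)\le\psi(\beta')-\psi(\beta).\tag{13}$$

Now let $c>\alpha'$, and apply (11) and (12) to $\ell'$ with the negative value $\theta=\alpha'-c$:
$$(c-\alpha')\,r(\ell')\ge F_{\ell'}(0)-F_{\ell'}(\alpha'-c)\ge\psi(\beta')-\psi(c).\tag{14}$$
Since $\alpha'\le\beta'<\alpha\le\beta$, we may take $c=\beta$. Combining (13) and (14) proves the lemma. $\square$

### B.2 Proof of Theorem 1

*Proof.* **Part 1.** Condition on $X=x$. Take $\nu=P$, $\rho(x')=\|x'-x\|^2$, and
$$\ell(x')=\sum_{i=1}^d\log\frac{w(Z_i|x'_i)}{w(Z_i|x_i)},\qquad \ell'(x')=\frac{\langle N,x'-x\rangle}{\sqrt T}-\frac{\|x'-x\|^2}{2T}.$$
The $Z_i$ are independent, so $\ell$ has type $(\kappa,K)$. The function $\ell'$ has type $(0,1/(2T))$. Lemma 1 gives
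$$r(\ell)\le\frac{K}{\kappa-1/(2T)}\,r(\ell').$$
Average over $x\sim P$. The average of $r(\ell)$ is $\mathcal R(P)$. The function $\ell'$ defines the matched Gaussian posterior at level $T$, so by (10) the average of $r(\ell')$ is $2\,\mathrm{mmse}_P(T)$.

**Part 2.** Choose $a\ne a'$ with $M(a,a')>1$. Let $L=w(Z|a')/w(Z|a)$ with $Z\sim V(\cdot|a)$, and put $g(p)=\mathbb E\log(1-p+pL)$.

For $0<p\le1/2$, the variable $p^{-1}\log(1+p(L-1))$ is at least $-2\log2$. It increases to $L-1$ as $p\downarrow0$. By monotone convergence, $g(p)/p\to M(a,a')-1>0$. Fix $p$ with $g(p)\in(0,\infty]$, and fix $0<c_0<g(p)$. With $\epsilon=e^{-c_0d}$, define
$$P_d=(1-\epsilon)\,\delta_a^{\otimes d}+\epsilon\,\big((1-p)\delta_a+p\,\delta_{a'}\big)^{\otimes d}.$$
Then $\mathrm{Var}(P_d)\le\epsilon\,dp\,\|a-a'\|^2$.

Condition on $X$ being drawn from the first component, an event of probability $1-\epsilon$. The ratios $L_i=w(Z_i|a')/w(Z_i|a)$ are then i.i.d. copies of $L$. The posterior odds of the second component are
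$$\frac{\epsilon}{1-\epsilon}\prod_{i=1}^d(1-p+pL_i).$$
By the strong law of large numbers they tend to infinity. So the posterior weight $\omega_d$ of that component tends to $1$ almost surely.

Pixel $i$ of the posterior mean equals $a+\omega_dp_i(a'-a)$, where $p_i=pL_i/(1-p+pL_i)\in(0,1)$. The squared error of the posterior mean, divided by $d$, therefore converges almost surely to $\|a-a'\|^2\,\mathbb Ep_1^2>0$. By Fatou's lemma its risk is at least $c_1d$ for some $c_1>0$ and all large $d$. By Jensen's inequality the risk of the posterior sample is no smaller. Any positive $c<\min\{c_0,c_1\}$ gives (3).

**Part 3.** We build a source with a common component close to a base image and a rare component far from it. The test noise lowers the likelihood of the common component more, even when the true image belongs to that component.

Choose pairs $(a,a')$ and $(b,b')$ with $H_1=H(a,a')>0$ and $H_2=H(b,b')\ge0$. Both numbers are finite because $w>0$. Fix $\tau>0$ with $\tau H_2<H_1$, and fix $\epsilon\in(0,1)$. For a positive integer $k_1$, set
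$$D_1=k_1\|a-a'\|^2,\qquad k_2=\left\lceil\frac{\tau D_1}{\|b-b'\|^2}\right\rceil,\qquad D_2=k_2\|b-b'\|^2 .$$
Then $D_2/D_1\to\tau$ as $k_1\to\infty$.

Images consist of $k_1$ blocks of a first kind and $k_2$ blocks of a second kind, each with $m$ pixels. The base image $x^\circ$ equals $a$ on blocks of the first kind and $b$ on blocks of the second kind. Define two laws by modifying $x^\circ$ independently in each block:

- Under $P_1$, one uniformly chosen pixel in every block of the first kind is changed to $a'$.
- Under $P_2$, one uniformly chosen pixel in every block of the second kind is changed to $b'$.

Let $P=(1-\epsilon)P_1+\epsilon P_2$. Then $\mathrm{Var}(P)\le\mathbb E\|X-x^\circ\|^2\le D_1+\epsilon D_2$. Every point in the support of $P_1$ is at squared distance $D_1+D_2$ from every point in the support of $P_2$.

Let $L_i=w(Z_i|a')/w(Z_i|a)$ on blocks of the first kind and $L_i=w(Z_i|b')/w(Z_i|b)$ on blocks of the second kind. The training likelihood of $P_j$, divided by that of $x^\circ$, is
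$$\Lambda_j=\prod_{\text{blocks }J\text{ of kind }j}\ \frac1m\sum_{i\in J}L_i .$$

Condition on $X$ being drawn from $P_1$, and let $m\to\infty$ with $k_1,k_2$ fixed. In a block of the second kind, the $L_i$ are i.i.d. with mean $M(b,b')\le1$. In a block of the first kind, $m-1$ of them are i.i.d. with mean $M(a,a')<1$. The remaining one is finite and its law does not depend on $m$, so its contribution to the average vanishes in probability. Hence $\Lambda_j\to e^{-H_jD_j}$ in probability for $j=1,2$.

The posterior weight of $P_2$ therefore converges in probability to
$$\omega=\frac{\epsilon e^{-H_2D_2}}{\epsilon e^{-H_2D_2}+(1-\epsilon)e^{-H_1D_1}} .$$
By bounded convergence,
$$\sup_{d,P}\frac{\mathcal R(P)}{\mathrm{Var}(P)}\ge\frac{(1-\epsilon)\,\omega\,(D_1+D_2)}{D_1+\epsilon D_2}.$$
As $k_1\to\infty$, we have $H_1D_1-H_2D_2\to\infty$, so $\omega\to1$. The right side tends to $(1-\epsilon)(1+\tau)/(1+\epsilon\tau)$. Letting $\epsilon\downarrow0$ gives the lower bound $1+\tau$. Every positive $\tau<\sup H/\kappa$ is admissible for some choice of the two pairs, which proves (4).

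**Finite alphabets.** If $M(a,a')<1$ for all $a\neq a'$, then $\kappa>0$ and $K<\infty$, so Part 1 gives protection. If $V=w$, protection follows from (10).

Conversely, by Parts 2 and 3, protection implies $\kappa>0$ or $H\equiv0$. In the second case, for each $a$,
$$\sum_z w(z|a')\left(\frac{V(z|a)}{w(z|a)}-1\right)=0\qquad\text{for all }a',$$
including $a'=a$. Invertibility of $w$ gives $V=w$. $\square$

### B.3 Proof of Theorem 2

*Proof.* Put $u=a'-a$ and $\lambda=u/t$. Then
$$\log\frac{w(a+\xi|a')}{w(a+\xi|a)}=\frac{\langle\xi,u\rangle}t-\frac{\|u\|^2}{2t},\qquad H(a,a')=\frac1{2t}\left(1-\frac{2\log\mathbb Ee^{\langle\lambda,\xi\rangle}}{t\|\lambda\|^2}\right).$$
Hence $\kappa=(1-v_t(\xi)/t)/(2t)$. The set $(\mathcal A-\mathcal A)/t$ contains a neighborhood of $0$. So if $v_t(\xi)<\infty$, then $\xi$ is centered and $\mathrm{Cov}(\xi)\preceq v_t(\xi)I$. There are three cases.

- If $v_t(\xi)<t$, then $\kappa>0$ and $K=1/(2t)$, and (2) becomes (6).
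- If $v_t(\xi)>t$, then $\kappa<0$, and Part 2 of Theorem 1 gives (3).
- If $v_t(\xi)=t$, then $\kappa=0$, and Part 3 of Theorem 1 rules out protection unless $H\equiv0$. If $H\equiv0$, the moment generating function of $\xi$ equals $e^{t\|\lambda\|^2/2}$ near $0$, so $\xi\sim\mathcal N(0,tI_n)$.

For $\xi\sim\mathcal N(0,tI_n)$, equation (10) gives $\mathcal R(P)=2\,\mathrm{mmse}_P(t)$. Finally, $\mathrm{Cov}(\xi)=tI_n$ forces $v_t(\xi)\ge t$, which proves the last assertion. $\square$

### B.4 Proof of Theorem 3

*Proof.* Let $\nu$ be the law of $u=x'-x$ for $x'\sim Q$, and let $\rho(u)=\|u\|^2$.

**Part 1.** The function $\ell(u)=\langle E,u\rangle/t-\|u\|^2/(2t)$ has type
$$(\alpha,\beta)=\left(\frac{1-v/t}{2t},\ \frac1{2t}\right),\tag{15}$$
and $r(\ell)=R_t(x;E)$. The Gaussian function $\ell'$ of Appendix B.2 has type $(0,\beta')$ with $\beta'=1/(2T)$, and $r(\ell')=G_T(x)$. Since $\alpha-\beta'=\Delta/(2t)$, Lemma 1 gives the first bound.

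For (7), let $\eta=\Delta/(4t)$ and $U=\|B\|^2/(\Delta t)$. Then $|\langle B,u\rangle|/t\le\eta\|u\|^2+U$. Define $S_B(\theta)$ as $S(\theta)$ in Appendix B.1, with $E+B$ in place of $E$. Pointwise,
$$S_B(\eta)\le e^{U}S(2\eta),\qquad S_B(0)\ge e^{-U}S(-\eta).$$
Note that $\alpha-2\eta=\beta'$. Jensen's inequality under the perturbed posterior, followed by (11) and (14), gives
$$\eta\,R_t(x;E+B)\le\psi(\beta')-\psi(\beta+\eta)+2\,\mathbb EU\le(\beta+\eta)\,G_T(x)+2\,\mathbb EU .$$
Divide by $\eta$. We have $(\beta+\eta)/\eta=(2+\Delta)/\Delta\le3/\Delta$ and $2\,\mathbb EU/\eta=8\,\mathbb E\|B\|^2/\Delta^2$.

**Part 2.** For $c>0$ and $h\ge0$, define
$$\Phi(y,c)=\log\int e^{\langle y,u\rangle-c\|u\|^2/2}\,\nu(du),\qquad f(h,c)=\mathbb E\,\Phi(hN,c).$$
The function $\Phi(\cdot,c)$ is finite, convex and at most $\|y\|^2/(2c)$. Convex domination makes $E$ centered and square integrable. All expectations of $\Phi$ below are therefore finite.

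For $h\ge h'\ge0$, write $hN$ in law as $h'N+\sqrt{h^2-h'^2}\,N'$, with $N'$ an independent copy of $N$. Average over $N'$, once using convexity of $\Phi$ and once using concavity of the logarithm. This gives
$$f(h',c)\le f(h,c)\le f(h',\,c-h^2+h'^2),\tag{16}$$
where the second inequality requires $c>h^2-h'^2$.

Let $c_0=\max\{s/t^2,1/T\}<1/t$. Jensen's inequality under the posterior gives
$$\tfrac12(1/t-c_0)\,R_t(x;E)\le\mathbb E\,\Phi(E/t,c_0)-\mathbb E\,\Phi(E/t,1/t).\tag{17}$$
By convex domination and (16), the first term on the right satisfies
$$\mathbb E\,\Phi(E/t,c_0)\le f(\sqrt s/t,c_0)\le f(\sqrt{c_0},c_0)\le f(T^{-1/2},1/T).$$
For the second term, use $\mathbb EE=0$, then (16), then Jensen's inequality under the Gaussian posterior at level $T$:
$$\mathbb E\,\Phi(E/t,1/t)\ge f(0,1/t)\ge f(T^{-1/2},1/T+1/t)\ge f(T^{-1/2},1/T)-\frac{G_T(x)}{2t}.$$
Substituting into (17) gives $(1-tc_0)R_t(x;E)\le G_T(x)$, which is (8). $\square$

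### B.5 Proof of Theorem 4

*Proof.* Here $M(a,a')$ depends only on $u=a'-a\in[-1,1]$. Write it as $M(u)=\mathbb E[q(\xi-u)/q(\xi)]$. For $b,c>0$, let $\xi_{b,c}$ equal $b$ with probability $c/(b+c)$ and $-c$ otherwise. This variable is centered and has variance $bc$.

**Part 1.** By Theorem 2, the density of $\mathcal N(0,t)$ has the stated property with $\varepsilon=t/2$.

Conversely, suppose that $q$ has the property for some $\varepsilon$. Fix $b>0$. We first check that $\xi_{b,c}$ has variance proxy $\varepsilon$ for all sufficiently small $c\le b$. If $|\lambda|\ge2b/\varepsilon$, then $\mathbb Ee^{\lambda\xi_{b,c}}\le e^{|\lambda|b}\le e^{\varepsilon\lambda^2/2}$. Otherwise, Taylor's formula gives
$$\mathbb Ee^{\lambda\xi_{b,c}}\le1+\tfrac12\lambda^2bc\,e^{2b^2/\varepsilon},$$
which is at most $e^{\varepsilon\lambda^2/2}$ once $bc\,e^{2b^2/\varepsilon}\le\varepsilon$.

For such $c$, Part 2 of Theorem 1 forces $M(u)\le1=M(0)$ on $[-1,1]$. Hence $M'(0)=0$. In terms of the score $\chi=q'/q$, this reads $c\chi(b)+b\chi(-c)=0$, or
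$$\frac{\chi(b)}b=\frac{\chi(-c)}{-c}.$$
Any two values of $b$ admit a common $c$. So $\chi(z)/z$ equals a constant $k$ for all $z>0$ and for all small $z<0$. The same argument applied to $-\xi_{b,c}$ shows that $\chi(z)/z$ is constant on all of $z<0$. Thus $\chi(z)=kz$ and $q(z)\propto e^{kz^2/2}$. Integrability forces $k<0$.

**Part 2.** Noise with variance proxy $\varepsilon$ is centered and has variance at most $\varepsilon$. By Part 1, such a $q$ would be the density of some $\mathcal N(0,t)$. The noise $\xi_{b,\varepsilon/b}$ has variance $\varepsilon$, and for it
$$M(1)\ge\frac{\varepsilon}{b^2+\varepsilon}\,e^{b/t-1/(2t)} .$$
This exceeds $1$ for large $b$, so protection fails by Part 2 of Theorem 1.

**Part 3.** First measure $\xi$ and $u$ in units of $\gamma$. Put $m=1+u^2$ and $D(y)=(m-y)^2+4y$. Averaging the ratio $(1+\xi^2)/(1+(\xi-u)^2)$ over the sign of $\xi$ gives
$$M(u)=1+u^2\,\mathbb E\,\frac{3\xi^2-m}{D(\xi^2)}.\tag{18}$$
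We claim that, for all $y\ge0$ and $m\ge1$,
$$\frac{3y-m}{D(y)}\le\frac{9\,(3y-1)}{16\,m}.\tag{19}$$

- Let $y\le1/3$. The function $D$ is convex, $D(0)=m^2$, and $16m^2/9-D(1/3)=(m-1)(7m+13)/9\ge0$. So $D(y)\le16m^2/9$. Together with $m-3y\ge m(1-3y)\ge0$, this gives (19).
- Let $1/3\le y\le m/3$. The left side of (19) is nonpositive and the right side is nonnegative.
- Let $y\ge m/3$. From $(m-y)^2\ge\frac43(m-y)-\frac49$ we get $D(y)\ge\frac43m+\frac83y-\frac49\ge\frac{20m-4}9\ge\frac{16m}9$. Together with $0\le3y-m\le3y-1$, this gives (19).

Return to the original units. If $\mathbb E\xi^2\le s<\gamma^2/3$, then (18) and (19) give
$$-\log M(u)\ge1-M(u)\ge\frac9{16}\left(1-\frac{3s}{\gamma^2}\right)\frac{u^2}{\gamma^2+u^2}.$$
Since $|u|\le1$, the bound on $\kappa$ follows.

The function $\phi(z)=\log(1+z^2/\gamma^2)$ has a bounded odd derivative and satisfies $\phi''\le2/\gamma^2$. By symmetry of $\xi$, it follows that $\mathbb E[\phi(\xi-u)-\phi(\xi)]\le u^2/\gamma^2$. Hence $K\le1/\gamma^2$, and Part 1 of Theorem 1 applies.

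If $s\ge\gamma^2/3$, the class contains the noise taking the values $\pm\gamma/\sqrt3$ with equal probability. In units of $\gamma$, equation (18) becomes $M(u)=1-u^4/D(1/3)$. So $H>0$ everywhere, while $H\to0$ as $u\to0$. Thus $\kappa=0$, and Part 3 of Theorem 1 rules out protection. $\square$

### B.6 Proof of Corollary 1

*Proof.* For the upper bound, apply Part 1 of Theorem 3 with $Q=P$ and $T=4t$, so that $\Delta\ge1/4$. Then average over $x\sim P$.

For the lower bound, fix $x$. Let $\ell$ be the log-likelihood ratio for training level $t/4$ and Gaussian test noise of variance $t/8$. By (15) it has type $(1/t,2/t)$. Let $\ell'$ be the log-likelihood ratio for training level $t$ and the given test noise. It has type $(0,1/(2t))$. Lemma 1 gives $r(\ell)\le4\,r(\ell')$.

The average of $r(\ell')$ over $x\sim P$ is $\mathcal R(P)$. The average of $r(\ell)$ is the risk of a randomized estimator of $X$ from $X+\sqrt{t/8}\,N$, so it is at least $\mathrm{mmse}_P(t/8)$. This proves (9).

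The noise class contains $\sqrt vN$. Every estimator has risk at least $\mathrm{mmse}_P(v)$ under this noise. For the same noise $\kappa=(1-v/t)/(2t)$, which is negative when $t<v$, so Part 2 of Theorem 1 gives (3). $\square$

### B.7 Derivation of Table 1

The first four rows follow from Theorem 2 once $v_t$ is computed.

- For $\mathcal N(0,\Sigma)$ and $\mathcal A=[0,1]^n$, we have $v_t=\lambda_{\max}(\Sigma)$. This covers both Gaussian rows.
- For uniform noise on $[-h,h]$, the variance is $s=h^2/3$. The inequality $\sinh(y)/y\le e^{y^2/6}$ gives $v_t\le s$, and $v_t\ge s$ always holds.
- For Laplacian noise, $\log\mathbb Ee^{\lambda\xi}=-\log(1-s\lambda^2/2)$ when $s\lambda^2<2$, and it is infinite otherwise. Its ratio to $\lambda^2$ increases with $|\lambda|$, so the supremum is attained at $|\lambda|=1/t$. The condition $v_t<t$ becomes $1-s/(2t^2)>e^{-1/(2t)}$.

Salt and pepper noise of density $p>0$ sends the pixel value $0$ to $1$ with probability $p/2$ and otherwise leaves it at $0$. Thus
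$$M(0,u)=e^{-u^2/(2t)}\left(1-\frac p2+\frac p2\,e^{u/t}\right),$$
which exceeds $1$ for small $u>0$. Part 2 of Theorem 1 applies.
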